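# How Much Can k Aggregate Templates Gain? A Square Root Law for the Maximin Correlation

Claude

*Autonomous unpublished manuscript*

Abstract—**A class is given as finitely many unit templates in $\mathbf R^n$, possibly linearly dependent, with pairwise correlations at least $c$, where $0\le c<1$. One aggregate template guarantees a squared worst case correlation of $c+(1-c)/n$, and this is tight. We ask how far $k$ aggregate templates can improve the guarantee.**

**We show that for $k\le n^{2/3}$ the term $1/n$ becomes $\sqrt k/n$, up to a factor $O(\log^4 2k)$. The lower bound holds for every class, however many subclasses it has. The upper bound comes from binary images. The result extends Jung's theorem to coverings by $k\le n^{2/3}$ balls.**

**A second example shows that the square root law fails at $k=n$. For $c=0$ and large $n$, no polynomial number of aggregate templates guarantees a correlation of order $n^{-1/4}$.**

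Index Terms—**Template matching, correlation, maximin, clustering, Jung's theorem, spherical caps.**

## I. Introduction

In correlation based recognition a class, such as a letter, is often described by many subclass templates, such as its fonts. Avi-Itzhak, Van Mieghem, and Rub [3] replace these by the unit vector whose smallest correlation $\rho_M$ with them is largest. For $m$ linearly independent templates with minimum pairwise correlation $c\ge0$, they prove the tight bound

$$\rho_M^2\ge c+\frac{1-c}{m}. \tag{1}$$

This is a spherical form of Jung's theorem [8], [9]. Without linear independence, it holds with the dimension $n$ in place of $m$.

Since (1) is tight, a better guarantee in these parameters requires more aggregate templates. The experiment in [3] takes this route: troublesome classes are split into clusters, which are aggregated separately. An even split into $k$ clusters replaces $1/m$ by $1/\lceil m/k\rceil$, which is optimal when all pairwise correlations are equal. Once $m\ge kn$, however, this guarantees no more than a single template does. We study the gain that can be guaranteed for all $m$.

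Gray scale images illustrate what to expect. Divide the $n$ pixels into $k\le n$ nearly equal blocks, and use the normalized indicators of the blocks and of the whole image as aggregates. A unit vector $x$ with nonnegative entries satisfies $\|x\|_1\|x\|_\infty\ge1$. Its correlation with the whole image, multiplied by its correlation with the best block, is therefore at least $(n\lceil n/k\rceil)^{-1/2}$. Hence one of the two squared correlations is at least $\sqrt{k/2}/n$.

This argument needs nonnegative coordinates, whereas [3] assumes only nonnegative correlations. We show that the square root law survives under the weaker assumption, up to logarithms, for $k\le n^{2/3}$. We also show that it does not survive up to $k=n$.

Coverings of sets of given diameter by several balls have been studied mainly for exponentially many balls [1], [6]. The random construction of [2] reaches radii within order $\sqrt{(\log n)/n}$ of Jung's radius, a much coarser scale than the one found here. Partial coverings in the plane are treated in [4]. We know of no earlier determination of the exponent of $k$.

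Several tools in the proof are borrowed. Replacing a vector by a small random sample is Maurey's empirical method [13], used for a related uniform sampling problem in [14]. Counting connected configurations by spanning trees comes from cluster expansions [12]. Our fixed point step is the partition of unity argument of [7].

Section II formulates the problem, and Section III states the main result, which is proved in Section IV. Section V transfers it to coverings by balls. Section VI gives the example that breaks the square root law, and Section VII concludes.

## II. Problem Formulation

A *class* is a finite nonempty set $S\subset\mathbf R^n$ of templates. Given $0\le c<1$, we assume:

- A1. $\|x\|=1$ for all $x\in S$.
- A2. $x\cdot y\ge c$ for all $x,y\in S$.

Unlike [3], we do not assume linear independence, so the number of templates is unrestricted. The maximin correlation with $k$ aggregate templates is

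$$\rho_k(S)=\max_{\|u_1\|=\dots=\|u_k\|=1}\ \min_{x\in S}\ \max_{j}\ u_j\cdot x .$$

Thus $\rho_1=\rho_M$. We define $\delta_c(k,n)$ by

$$\inf_S\rho_k(S)^2=c+(1-c)\,\delta_c(k,n), \tag{2}$$

where $S$ ranges over the classes satisfying A1 and A2. This quantity is at most 1 and is nondecreasing in $k$.

A prime marks a transpose, and the norm of a matrix is its spectral norm. Logarithms have base 2, and the constants in $O(\cdot)$ are absolute.

## III. The Square Root Law

The lower bound below is proved in Sections IV.A to IV.D, and the upper bound in Section IV.E.

**Theorem 1 (Main Result):** *There is an absolute constant $a>0$ such that, for $0\le c<1$ and $1\le k\le n^{2/3}$,*

$$\frac{a}{\log^4 2k}\cdot\frac{\sqrt k}{n}\ \le\ \delta_c(k,n)\ \le\ 1620\,\frac{\sqrt k}{n}. \tag{3}$$

*The upper bound holds for all $k\geq1$.*

For $c=0$ and $k$ in this range, the guaranteed correlation is therefore $k^{1/4}/\sqrt n$, up to a factor $O(\log^2 2k)$.

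## IV. Properties of Multiple Aggregate Templates

### A. Reduction to $c=0$

The first lemma is the known bound for one template.

**Lemma 1:** $\delta_c(1,n)\ge1/n$.

**Proof:** A convex combination of templates with weights $w_i$ has squared norm at least $c+(1-c)\sum w_i^2>0$. Let $p$ be the shortest such combination. Then $x\cdot p\ge\|p\|^2$ for all $x\in S$, so $\rho_1\ge\|p\|$. The templates used in $p$ lie in the hyperplane $x\cdot p=\|p\|^2$. By Carathéodory's theorem, $n$ of them suffice, and then $\sum w_i^2\ge1/n$. □

**Lemma 2:** $\delta_c(k+1,n)\ge\delta_0(k,n)/4$ *and* $\delta_c(k,n+1)\le\delta_0(k,n)$.

**Proof:** Define $\gamma>0$ by $\gamma^2=(1-c)\delta_0(k,n)/4$. By Lemma 1, some unit vector $t$ has $x\cdot t\ge\sqrt c$ on $S$. Use $t$ as one aggregate. It remains to treat the templates with $(x\cdot t)^2<c+\gamma^2$.

Let $x_\perp$ be the component of such a template orthogonal to $t$. The vectors $x_\perp+\gamma t$ have nonnegative inner products and norms at least $\sqrt{1-c}$. Hence there are unit vectors $u_1,\dots,u_k$ such that each remaining $x$ has $u_j\cdot(x_\perp+\gamma t)\ge2\gamma$ for some $j$. For this $j$, the normalized component $w_j$ of $u_j$ orthogonal to $t$ satisfies $w_j\cdot x\ge\gamma$. The unit vector in the direction $\sqrt c\,t+\gamma w_j$ thus has correlation at least $\sqrt{c+\gamma^2}$ with $x$. This proves the first inequality.

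For the second, take a class $S$ with $c=0$ and map $x$ to $(\sqrt c,\sqrt{1-c}\,x)$. Write any $k$ unit vectors of $\mathbf R^{n+1}$ as $(a_j,b_ju_j)$, with $b_j\ge0$ and $\|u_j\|=1$. Some $x\in S$ has $u_j\cdot x\le\rho_k(S)$ for all $j$. By Cauchy–Schwarz, its image has correlation at most $\sqrt{c+(1-c)\rho_k(S)^2}$ with each of the $k$ vectors. □

### B. Merging and Neighborhood Vectors

In Sections IV.B and IV.C we take $c=0$. We fix an integer $\ell$ larger than a suitable absolute constant, and put

$$L=2^\ell,\qquad \alpha=\frac Ln,\qquad \varepsilon=\frac1{400\ell},\qquad\text{assuming } L^3\ell^{12}\le n. \tag{4}$$

**Definition:** A set $U$ of vectors *misses* a template $x$ if $u\cdot x<\sqrt\alpha\,\|u\|$ for every nonzero $u\in U$.

Our goal is a set of $O(L^2\ell^8)$ vectors that misses no template. Most of them will be sums formed as follows.

**Lemma 3 (Merging):** *Let $v_1,\dots,v_R$ have nonnegative inner products, norms at most $\sigma$, and sum $s$. They can be partitioned into at most*

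$$1+\frac{2\|s\|}{\sigma}+\frac1{\sigma^2}\sum_i\|v_i\|^2$$

*groups, each with a sum of norm at most $2\sigma$.*

**Proof:** Color the vectors independently and uniformly with $q=\lfloor\|s\|/\sigma\rfloor+1$ colors. By averaging, some coloring has color sums $s_j$ with $\sum_j\|s_j\|^2\le\sum_i\|v_i\|^2+\|s\|^2/q$.

Within each color, add vectors to a group until its sum has norm at least $\sigma$, and then close it and start another. Every group sum has norm at most $2\sigma$. Since inner products are nonnegative, color $j$ has at most $\|s_j\|^2/\sigma^2$ closed groups. At most $q$ groups are left unclosed. □

Let $\mu$ be a probability distribution on $S$. The symbol $\mathrm E$ denotes the average over independent templates $y,z,y_1,y_2,\dots$ drawn from $\mu$. Put

$$\bar y=\mathrm E\,y\neq0,\qquad M=\mathrm E\,yy',\qquad \theta=(\operatorname{tr}M^3)^{1/2}.$$

Since $M$ is positive semidefinite with trace 1,

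$$1/n\le\operatorname{tr}M^2\le\theta\le\|M\|,\qquad \mathrm E\|Mz\|^2=\theta^2. \tag{5}$$

We call $\mu$ *balanced* if $\|M\|\le\alpha$. In that case (5) and Cauchy–Schwarz give, for any real function $g$ on $S$,

$$1\le\alpha/\theta\le L,\qquad \|\mathrm E\,g(y)y\|^2\le\alpha\,\mathrm E\,g(y)^2. \tag{6}$$

In particular $\|\bar y\|^2\le\alpha$.

The *levels* are $b=1,\frac12,\dots,\frac1L$. Let $I_b=(b/2,b]$ for $b>1/L$, and let $I_{1/L}=(L^{-3},1/L]$. Put $K_b(y,z)=y\cdot z$ if $y\cdot z\in I_b$, and $K_b(y,z)=0$ otherwise. The *neighborhood vector* of $z$ is

$$v_b(z)=\mathrm E_y\,K_b(y,z)\,y .$$

These vectors have nonnegative inner products with one another and with all templates.

**Lemma 4:** *If $\mu$ is balanced, then $\|v_b(z)\|\le\|Mz\|$ and $\|\mathrm E\,v_b(z)\|\le2\theta\sqrt\alpha/b$.*

**Proof:** By A2, the norm of a nonnegative combination of templates increases with its coefficients. This gives the first inequality.

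Next, $\mathrm E\,v_b(z)=\mathrm E\,g(y)y$, where $g(y)=\mathrm E_zK_b(y,z)$. If $b>1/L$, then $K_b(y,z)\le2(y\cdot z)^2/b$. So $g(y)\le2\|My\|/b$ and $\mathrm Eg^2\le4\theta^2/b^2$. If $b=1/L$, then $g(y)\le y\cdot\bar y$, and $\mathrm Eg^2\le\bar y'M\bar y\le\alpha^2\le\theta^2/b^2$. In both cases (6) completes the proof. □

### C. Templates Missed by the Aggregates

We will sample neighborhood vectors and merge them. A missed template correlates weakly with every sampled vector, and we wish to conclude that it correlates weakly with nearly all neighborhood vectors. A union bound over $S$ would depend on the number of templates. Instead, we collect all failures of the sample in one extra aggregate.

A *Poisson sample* $W$ with intensity $\lambda:S\to[0,\infty)$ contains, independently for each $y$, a Poisson number of copies of $y$ with mean $\lambda(y)\mu(y)$. Copies count as distinct elements. For a nonnegative function $\Phi$ of multisets, the standard factorial moment formula is

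$$\mathrm E_W\sum_{Q\subseteq W,\ |Q|=w}\Phi(Q)=\frac1{w!}\,\mathrm E\,\lambda(y_1)\cdots\lambda(y_w)\,\Phi(y_1,\dots,y_w). \tag{7}$$

If $0\le h\le1$, then $X=\sum_{y\in W}h(y)$ has mean $\nu=\mathrm E\,\lambda h$ and variance at most $\nu$. Differentiating $\mathrm E_We^{tX}=\exp \mathrm E\,\lambda(e^{th}-1)$ at $t=1$ gives $\mathrm E_WXe^X\le\nu e^{1+2\nu}$. Hence

$$\mathrm E_W\,X\,\mathbf 1[X\ge8\ell]\le\nu e^{1-4\ell}\qquad\text{if }\nu\le2\ell. \tag{8}$$

**Definition:** For $f>0$, a template $z$ is *$f$-light* if $\|Mz\|\le f/\sqrt\alpha$.

**Lemma 5 (One Scale):** *Let $\mu$ be balanced, let $b$ be a level, and let $\varepsilon\theta b/32\le f\le\alpha$. There is a set $U$ of $O(L^2\ell^6)$ vectors, including $\bar y$, such that every $x\in S$ missed by $U$ satisfies*

$$\mu\{z:\ z\text{ is $f$-light and }x\cdot v_b(z)\ge16f\}\ \le\ \tau,\qquad\text{where }\tau=\frac{\varepsilon^3\theta^3}{f^2}. \tag{9}$$

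**Proof:** Put $\beta=\ell b/f$ and $r=500\ell\beta\alpha/\tau$. By (6) and the range of $f$, for large $\ell$ we have

$$\frac1L\le\beta\alpha\le\frac{32\ell L}{\varepsilon}\le L^2,\qquad \tau\ge\frac{\varepsilon^3\alpha}{L^3}\ge\frac{\alpha}{L^{4}}. \tag{10}$$

*Step 1: The sampled aggregates.* Let $Z$ be a Poisson sample with intensity $r$ on the $f$-light templates and 0 elsewhere. Put $s=\sum_{z\in Z}v_b(z)$. By (5), Lemma 4, and the nonnegativity of inner products,

$$\mathrm E_Z\sum_{z\in Z}\|v_b(z)\|^2\le r\theta^2,\qquad \mathrm E_Z\|s\|^2\le r\theta^2+\frac{4r^2\theta^2\alpha}{b^2}.$$

Apply Lemma 3 to these vectors with $\sigma=f/\sqrt\alpha$. The expected number of groups is

$$O\Big(1+\frac{r\theta\alpha}{bf}+\frac{r\theta^2\alpha}{f^2}\Big)=O(L^2\ell^6). \tag{11}$$

Indeed, the second term equals $500\ell^2\varepsilon^{-3}(\alpha/\theta)^2$. The third is the second multiplied by $\theta b/f\le32/\varepsilon$.

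*Step 2: The extra aggregate.* Let $H(y)=\{z:K_b(y,z)>0\}$. Markov's inequality gives $\mu(H(y))\le L^6y'My\le L^6\alpha$. Call $y_1$ and $y_2$ *linked* if

$$\mu(H(y_1)\cap H(y_2))\ge\alpha L^{-9}.$$

For fixed $y_1$, the left side has mean at most $L^{12}\alpha^2$, because $K_b$ is symmetric. So a random $y_2$ is linked to $y_1$ with probability at most $L^{21}\alpha$. By Cayley's count of labeled trees, for fixed $y_1$ the links connect $y_1,\dots,y_w$ with probability at most

$$w^{w-2}(L^{21}\alpha)^{w-1}. \tag{12}$$

For a multiset $Q$ of templates, define

$$X_Q(z)=\frac1b\sum_{y\in Q}K_b(y,z),\qquad \Gamma(Q)=\{z:\ z\text{ is $f$-light and }X_Q(z)\ge8\ell\}.$$

Let $N(Q)$ count the elements of $Z$ in $\Gamma(Q)$. It is Poisson with mean $r\mu(\Gamma(Q))$. For connected $Q$, we measure the shortfall of the sample by

$$\Psi(Q)=\max\Big\{0,\ \frac r2\,\mu(\Gamma(Q))-N(Q)-50\ell|Q|\Big\}, \tag{13}$$

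and we put $\Psi(Q)=0$ for disconnected $Q$. Since $\max\{0,t\}^2\le e^t$ and $\mathrm E_Ze^{-N(Q)}\le e^{-r\mu(\Gamma(Q))/2}$, we have $\mathrm E_Z\Psi(Q)^2\le e^{-50\ell|Q|}$. Let

$$\Xi(y)=\sum_{w\ge1}\frac{\beta^{w-1}}{w!}\ \mathrm E_{y_2,\dots,y_w}\Psi(y,y_2,\dots,y_w).$$

The sum is finite, as $\Psi$ vanishes on large multisets. Minkowski's inequality, (10), and (12) give

$$\big(\mathrm E_Z\,\Xi(y)^2\big)^{1/2}\le\sum_{w\ge1}\frac{w^{w-2}}{w!}L^{23(w-1)}e^{-25\ell w}\le\sum_{w\ge1}\big(L^{23}e^{1-25\ell}\big)^w\le\frac12 .$$

By Markov's inequality we can fix $Z$ so that $\mathrm E\,\Xi(y)^2\le1$ and the number of groups is at most twice its mean. By (11), that number is at most $L^3$. Let $U$ consist of the group sums, $\bar y$, and the extra aggregate $u=\mathrm E\,\Xi(y)y$. By (6), $\|u\|\le\sqrt\alpha$.

*Step 3: A missed template.* Let $U$ miss $x$. Each group sum has inner product at most $2f$ with $x$, and its terms contribute nonnegatively. Thus

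$$x\cdot v_b(z)\le2f\ \ (z\in Z),\qquad x\cdot s\le2fL^3,\qquad x\cdot\bar y\le\alpha,\qquad x\cdot u\le\alpha. \tag{14}$$

Let $W$ be a Poisson sample with intensity $\lambda(y)=\beta\,x\cdot y$. Then $\mathrm E_W|W|\le\beta\alpha$, and $X_W(z)$ has mean $\nu(z)=\ell\,x\cdot v_b(z)/f$.

Let $p$ denote the left side of (9). Each $z$ counted there has $\nu(z)\ge16\ell$, so by Chebyshev's inequality it lies in $\Gamma(W)$ with probability at least $1/2$. Hence $\mathrm E_W\mu(\Gamma(W))\ge p/2$.

In the following sums, $Q$ runs over the connected components of $W$. A template in $\Gamma(W)$ lies either in some $\Gamma(Q)$, or in $H(y_1)\cap H(y_2)$ for two unlinked elements of $W$. The expected number of pairs in $W$ is at most $L^4/2$. So the second possibility has expected measure at most $\alpha L^{-5}/2\le\tau/4$, and

$$\mathrm E_W\sum_Q\mu(\Gamma(Q))\ge\frac p2-\frac\tau4. \tag{15}$$

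A given $z$ lies in $\Gamma(Q)$ for at most $X_W(z)\mathbf 1[X_W(z)\ge8\ell]$ components. By (14), inequality (8) applies to every $z\in Z$, and so

$$\mathrm E_W\sum_QN(Q)\le e^{1-4\ell}\sum_{z\in Z}\nu(z)\le2\ell L^3e^{1-4\ell}\le\frac1L\le\beta\alpha .$$

To bound the shortfalls, we extend the sum to all nonempty subsets of $W$. We then use (7), with $x\cdot y_i\le1$ for $i\ge2$:

$$\mathrm E_W\sum_Q\Psi(Q)\le\beta\,\mathrm E\,(x\cdot y)\,\Xi(y)=\beta\,x\cdot u\le\beta\alpha .$$

Summing (13) over the components and using (15), we obtain

$$\frac r2\Big(\frac p2-\frac\tau4\Big)\le(50\ell+2)\beta\alpha\le\frac{r\tau}8 .$$

Therefore $p\le\tau$. □

We next show that a missed template lies in few triangles, where a triangle is weighted by the product of its correlations. Define

$$\Delta(x)=\mathrm E\,(x\cdot y)(y\cdot z)(z\cdot x)\,\mathbf 1[\,y\cdot z\le x\cdot z\,].$$

**Lemma 6 (All Scales):** *If $\mu$ is balanced, there is a set $U$ of $O(L^2\ell^8)$ vectors, including $\bar y$, such that every $x\in S$ missed by $U$ satisfies*

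$$\Delta(x)<\frac1{10}\Big(\theta^2+\theta\,x'Mx+\frac1\alpha\,\mathrm E\,(x\cdot z)\|Mz\|^2\Big). \tag{16}$$

**Proof:** For each level $b$, use the thresholds $f=2^i\varepsilon\theta b/32$, $i=0,1,\dots$, that do not exceed $\alpha$. There are at most $2\ell$ levels. Since $2^i\le32L^2/\varepsilon$, each has at most $3\ell$ thresholds. Let $U$ be the union of the corresponding sets of Lemma 5, and let $U$ miss $x$.

Write $F=x\cdot v_b(z)$ and $\kappa=\max\{x\cdot z,1/L\}$. Note that $F\le x\cdot\bar y\le\alpha$. If $y\cdot z\in I_b$ and $y\cdot z\le x\cdot z$, then $b\le2\kappa$. Consequently,

$$\Delta(x)\le\frac{\alpha^2}{L^3}+\sum_b\mathrm E\,(x\cdot z)\,F\,\mathbf 1[b\le2\kappa].$$

The first term is at most $\theta^2/L$. We divide the pairs $(b,z)$ with $b\le2\kappa$ into three cases.

*Case 1: $F<\varepsilon\theta\kappa$.* These pairs contribute at most

$$2\ell\varepsilon\theta\Big(x'Mx+\frac\alpha L\Big)\le\frac{\theta\,x'Mx+\theta^2}{200}.$$

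For all other pairs, $F\ge\varepsilon\theta\kappa\ge\varepsilon\theta b/2$. Hence level $b$ has a threshold $f$ with $16f\le F<32f$.

*Case 2: $z$ is $f$-light.* Here $(x\cdot z)F\le F^2/(\varepsilon\theta)\le1024f^2/(\varepsilon\theta)$. By (9), each choice of $b$ and $f$ contributes at most $1024\varepsilon^2\theta^2$. There are at most $6\ell^2$ choices, so the total is at most $\theta^2/25$.

*Case 3: $z$ is not $f$-light.* Since $F\ge\varepsilon\theta/L$,

$$\|Mz\|^2>\frac{F^2}{1024\,\alpha}\ge\frac{\varepsilon F}{1024\,L^2}.$$

These pairs contribute at most $2048\,\ell L^2\varepsilon^{-1}\,\mathrm E\,(x\cdot z)\|Mz\|^2$. By (4), $\alpha L^2\le\ell^{-12}$, so the coefficient is at most $1/(10\alpha)$.

Adding the contributions gives (16). □

### D. Proof of the Lower Bound

Lemma 6 is useful when $\mu$ resembles the templates that are missed. These in turn depend on $\mu$, so we look for a fixed point.

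**Theorem 2:** *There are absolute constants $\ell_0$ and $B\ge1$ with the following property. Let $\ell\ge\ell_0$ be an integer, let $L=2^\ell$, and suppose $L^3\ell^{12}\le n$. Then $\delta_0(k,n)\ge L/n$ for all $k\ge BL^2\ell^8$.*

**Proof (by contradiction):** Let $B$ be the constant of Lemma 6. Suppose that, for some class $S$, every set of at most $BL^2\ell^8$ vectors misses a template. For $x\in S$, let $O_x$ be the set of distributions $\mu$ for which both of the following hold:

1) $x\cdot\bar y<\sqrt\alpha\,\|\bar y\|$.
2) Either $\|M\|>\alpha$, or (16) holds.

Each $O_x$ is open in the simplex of distributions on $S$. These sets cover the simplex: for balanced $\mu$ use the set of Lemma 6, and otherwise use $\{\bar y\}$.

Choose a continuous partition of unity $(\phi_x)_{x\in S}$, with $\phi_x$ vanishing outside $O_x$. By Brouwer's theorem, the map $\mu\mapsto(\phi_x(\mu))_{x\in S}$ has a fixed point $\mu$. Conditions 1) and 2) then hold for every $x$ in the support of $\mu$.

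Averaging 1) gives $\|\bar y\|<\sqrt\alpha$, and hence $x\cdot\bar y<\alpha$ on the support. The matrix with entries $(x\cdot y)\mu(y)$, indexed by the support, is thus nonnegative with row sums below $\alpha$. Its nonzero eigenvalues are those of $M$. So $\|M\|<\alpha$, and (16) holds throughout the support. Averaging (16) over $x$ and using (5),

$$\sum_x\mu(x)\Delta(x)<\frac1{10}\big(\theta^2+\theta\operatorname{tr}M^2+\theta^2\big)\le\frac3{10}\,\theta^2 .$$

On the other hand, for independent $x,y,z$ the product $(x\cdot y)(y\cdot z)(z\cdot x)$ is nonnegative, is symmetric in $x$ and $y$, and has mean $\operatorname{tr}M^3=\theta^2$. The event $y\cdot z\le x\cdot z$ therefore carries at least half of this mean. So $\sum_x\mu(x)\Delta(x)\ge\theta^2/2$, a contradiction. □

**Proof of the lower bound in Theorem 1:** For $k$ below any absolute constant, Lemma 1 suffices if $a$ is small enough. For larger $k$, let $\ell\ge\ell_0$ be the largest integer with $B4^\ell\ell^8\le k-1$. Since $k\le n^{2/3}$, we have $L^3\ell^{12}\le n$. Theorem 2 and Lemma 2 give $\delta_c(k,n)\ge L/(4n)$. Finally, the maximality of $\ell$ gives

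$$k-1<4BL^2(\ell+1)^8\le4BL^2\log^82k,$$

so $L$ is at least a constant multiple of $\sqrt k/\log^42k$. □

### E. Proof of the Upper Bound

**Theorem 3 (Binary Images):** *Let $S$ consist of the normalized nonzero vectors of $\{0,1\}^n$. Then $\rho_k(S)^2\le810\sqrt k/n$ for all $k$.*

**Proof:** Put $p=20\sqrt k/n$ and $\sigma=\sqrt{2k/n}$. We may assume $p\le1$, since otherwise the bound is trivial. Let $u_1,\dots,u_k$ be unit vectors. Taking absolute values of their entries cannot decrease a correlation with $S$, so we assume the entries are nonnegative.

At least $n/2$ pixels $i$ satisfy $\sum_ju_{ji}^2\le\sigma^2$. Form a set $J$ by selecting each of these pixels independently with probability $p$. By Chebyshev's inequality, $|J|\ge5\sqrt k$ with probability at least $0.6$.

Let $X_j=\sum_{i\in J}u_{ji}/\sigma$. For $v\in[0,1]$ and $t\ge0$ we have $e^{tv}\le1+tv+v^2e^t$. Hence the mean of $e^{tX_j}$ is at most

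$$\exp\Big(\frac{tp\sqrt n}{\sigma}+\frac{pe^t}{\sigma^2}\Big)\le\exp\Big(15t+\frac{10e^t}{\sqrt k}\Big).$$

With $e^t=e\sqrt k$, this gives $\Pr(X_j\ge45)\le e^{28}(e\sqrt k)^{-30}\le e^{-2}/k$.

So some $J$ has $|J|\ge5\sqrt k$ and $X_j<45$ for all $j$. Its normalized indicator has squared correlation at most $(45\sigma)^2/(5\sqrt k)=810\sqrt k/n$ with every $u_j$. □

By Lemma 2, $\delta_c(k,n)\le810\sqrt k/(n-1)\le1620\sqrt k/n$ for $n\ge2$. The case $n=1$ is trivial. This completes the proof of Theorem 1.

## V. Transformation into a Ball Covering Formulation

Let $r_k(n)$ be the smallest radius such that every subset of $\mathbf R^n$ of diameter at most 1 can be covered by $k$ closed balls of that radius. Jung's theorem [9] states that $\frac12-r_1(n)^2=\frac1{2(n+1)}$.

**Theorem 4 (Jung's Theorem for $k$ Balls):** *There is an absolute constant $a_1>0$ such that, for $1\le k\le n^{2/3}$,*

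$$\frac{a_1}{\log^42k}\cdot\frac{\sqrt k}{n}\ \le\ \frac12-r_k(n)^2\ \le\ 405\,\frac{\sqrt k}n .$$

**Proof:** We rescale to diameter $\sqrt2$. The class of Theorem 3 has at most this diameter. If a ball with center $p$ and squared radius $1-\gamma^2$, $\gamma>0$, contains a unit vector $x$, then $2p\cdot x\ge\|p\|^2+\gamma^2\ge2\gamma\|p\|$. So a cover by $k$ such balls gives $\rho_k\ge\gamma$, and Theorem 3 yields the upper bound.

For the lower bound we may take $k\ge2$. By compactness it suffices to cover finite sets, and by Jung's theorem we may place the set in the unit ball. Define $\gamma>0$ by $\gamma^2=\delta_0(k-1,n+1)/4$. One ball centered at the origin covers the points with $\|x\|^2\le1-\gamma^2$.

Any two remaining points satisfy $x\cdot y\ge-\gamma^2$. The vectors $(x,\gamma)$ therefore have nonnegative inner products and norms at least 1. As in Lemma 2, there are at most $k-1$ unit vectors $w_j\in\mathbf R^n$ such that each remaining point has $w_j\cdot x\ge\gamma$ for some $j$. Then $\|x-\gamma w_j\|^2\le1-\gamma^2$. Thus $\frac12-r_k(n)^2\ge\gamma^2/2$, and Theorem 1 applies. □

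## VI. An Example Beyond the Square Root Law

For templates with nonnegative entries, Section I shows that $n+1$ aggregates give correlation $n^{-1/4}$. Under A2 alone, no polynomial number does. The construction uses tensor squares of sign vectors, a device familiar from the counterexample to Borsuk's conjecture [10].

**Theorem 5:** *Fix an integer $h\ge1$ and put $\eta=1/(50+10\log h)$. For all sufficiently large $n$ and all $0\le c<1$,*

$$\delta_c(n^h,n)\le n^{-1/2-\eta}.$$

*In particular $\delta_c(n,n)\le n^{-0.52}$ for large $n$, so the lower bound in (3) does not extend to $k=n$.*

**Proof:** Let $q=1024h^2$. For a positive integer $j$, put $d=4q^2j$ and $D=\binom dj$. For $\xi\in\{-1,1\}^d$ and $A\subseteq\{1,\dots,d\}$, write $\chi_A(\xi)=\prod_{i\in A}\xi_i$.

Let $t(\xi)$ have one coordinate for each ordered pair $(T_1,T_2)$ of $j$-element subsets, equal to

$$\frac1D\,\chi_{T_1}(\xi)\chi_{T_2}(\xi)=\frac1D\,\chi_{T_1\triangle T_2}(\xi).$$

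Each $t(\xi)$ is the tensor square of a unit vector. So these vectors form a class $S$ with nonnegative correlations. A coordinate depends only on $T_1\triangle T_2$, and hence the span of $S$ has dimension at most

$$\sum_{i=0}^j\binom d{2i}\le(j+1)\binom d{2j}\le(j+1)\,D^2\Big/\binom{2j}j. \tag{17}$$

Let $u$ be a unit vector, and expand $g(\xi)=u\cdot t(\xi)$ as $\sum_A\hat g(A)\chi_A(\xi)$. If $|A|=2i\le2j$, the number of pairs with $T_1\triangle T_2=A$ is

$$\binom{2i}i\binom{d-2i}{j-i}\le4^i\Big(\frac jd\Big)^iD=q^{-|A|}D .$$

Cauchy–Schwarz therefore gives $\sum_Aq^{|A|}\hat g(A)^2\le1/D$.

Bonami's inequality [5], [11, Ch. 9] states that, for $q\ge2$, any real function $g$ on the cube, and uniform $\xi$,

$$\big(\mathrm E_\xi|g(\xi)|^q\big)^{2/q}\le\sum_A(q-1)^{|A|}\hat g(A)^2 .$$

Thus $\mathrm E_\xi|u\cdot t(\xi)|^q\le D^{-q/2}$. Summing over $k$ unit vectors and choosing the $\xi$ with the smallest sum, we obtain

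$$\rho_k(S)^2\le k^{2/q}/D. \tag{18}$$

As $j\to\infty$, Stirling's formula gives $D=\Lambda^{j+o(j)}$ for a constant $\Lambda$ with $4q^2\le\Lambda\le4eq^2$. The right side of (17) is $(\Lambda/2)^{2j+o(j)}$. Choose the largest $j$ for which it is at most $n-1$. Then $S$ embeds in $\mathbf R^{n-1}$ with $\rho_k$ unchanged, and

$$D=n^{\frac12+\frac1{2\log(\Lambda/2)}+o(1)}.$$

Finally, $2\log(\Lambda/2)\le45+8\log h$, and

$$\frac1{45+8\log h}-\eta\ \ge\ \frac1{10(45+8\log h)}\ \ge\ \frac1{450h}\ >\ \frac{2h}q .$$

The theorem follows from (18) with $k=n^h$, together with Lemma 2. □

## VII. Conclusion

We have measured how far the lower bound of [3] can be improved by using several aggregate templates when the number of subclasses is unrestricted. For $k\le n^{2/3}$, the worst case squared correlation exceeds $c$ by $(1-c)\sqrt k/n$, up to a factor $O(\log^42k)$. In this range, binary images give nearly the hardest classes. At $k=n$, the class of Section VI is harder by a power of $n$.

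The lower bound is an existence result with large constants, and its fixed point step does not supply an efficient algorithm. We do not know whether the logarithmic factor is necessary, nor where between $k=n^{2/3}$ and $k=n$ the square root law ends.

## References

[1] A. Arman, A. Bondarenko, and A. Prymak, "Convex bodies of constant width with exponential illumination number," *Discrete Comput. Geom.*, vol. 74, pp. 196-202, 2025.

[2] A. Arman, A. Bondarenko, A. Prymak, and D. Radchenko, "On asymptotic Lebesgue's universal covering problem," arXiv:2512.04023, 2025.

[3] H.I. Avi-Itzhak, J.A. Van Mieghem, and L. Rub, "Multiple subclass pattern recognition: A maximin correlation approach," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 17, no. 4, pp. 418-431, 1995.

[4] A. Bezdek and O. Henderschedt, "Shrinking the Jung radius: Maximizing partial coverage of finite point sets," arXiv:2407.03553, 2024.

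[5] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, no. 2, pp. 335-402, 1970.

[6] J. Bourgain and J. Lindenstrauss, "On covering a set in $\mathbf R^N$ by balls of the same diameter," *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1469, pp. 138-144, 1991.

[7] F.E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces," *Math. Ann.*, vol. 177, pp. 283-301, 1968.

[8] B.V. Dekster, "The Jung theorem for spherical and hyperbolic spaces," *Acta Math. Hungar.*, vol. 67, pp. 315-331, 1995.

[9] H. Jung, "Ueber die kleinste Kugel, die eine räumliche Figur einschliesst," *J. Reine Angew. Math.*, vol. 123, pp. 241-257, 1901.

[10] J. Kahn and G. Kalai, "A counterexample to Borsuk's conjecture," *Bull. Amer. Math. Soc.*, vol. 29, pp. 60-62, 1993.

[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.

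[12] O. Penrose, "Convergence of fugacity expansions for classical systems," *Statistical Mechanics: Foundations and Applications*, Benjamin, New York, 1967.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exp. 5, 1980-1981.

[14] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, pp. 1025-1045, 2008.
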